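\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{On bottlenecks and proportionality in multi-issue problems with crossed claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of a theorem of Acosta-Vega, Algaba and S\'anchez-Soriano: for multi-issue allocation problems with crossed claims and a variable set of claimants, the constrained proportional awards rule is the only rule satisfying Pareto efficiency, equal treatment of equals, guaranteed minimum award, consistency, and non-manipulability by splitting. We describe the rule by the bottleneck condition known from max-min fairness, and we derive this condition from the axioms with a single use of consistency. No induction on the number of claimants and no analysis of two-claimant problems is needed. We also show that equal treatment of equals follows from the splitting axiom, which here requires total awards to stay the same however the new claimants are labelled.
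\end{abstract}

\section{Introduction}\label{intro}

In a bankruptcy problem, a divisible resource has to be shared among agents who together claim more than there is. The formal study of these problems goes back to O'Neill (1982) and Aumann and Maschler (1985), and Thomson (2019) surveys it. Among the many rules that have been proposed, the proportional one stands out because agents cannot manipulate it by rearranging their claims (see Chun, 1988, and de Frutos, 1999). Calleja et al.\ (2005) let each agent hold a separate claim on each of several issues, and Ju et al.\ (2007) and Moreno-Ternero (2009) study proportionality in that setting.

Acosta-Vega et al.\ (2022a) propose a different model, with \emph{crossed claims}. Each issue has its own resource, and each agent has a single claim, whose award is charged to every issue she asks for. For this model, Acosta-Vega et al.\ (2022b) define the constrained proportional awards rule (CPA) and characterize it by five axioms. Their proof first settles one-issue problems. It then goes through the possible configurations with two claimants, proves a lemma that passes from $n-1$ to $n$ claimants by way of a linear program, and concludes by induction. It is the only proof we have seen.\footnote{The rule and an axiomatic characterization also appear, with an application to water quality, in Acosta-Vega et al.\ (2023). Our comparisons refer to the preprint of 2022; we have not consulted the full text of the journal article.}

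In this paper, we prove the same theorem directly. Take a claimant who receives a fraction $t<1$ of her claim, and let everybody who receives a smaller fraction leave. In the problem that remains she is among the worst treated, and yet she gets her guaranteed minimum. This is possible only if one of her issues is exhausted and nobody who asks for it receives a fraction above $t$. Such an issue is called a \emph{bottleneck}, and only the CPA allocation gives a bottleneck to every unsatisfied claimant. The same description shows, in a few lines per axiom, that CPA has the required properties.

Two of the ingredients are borrowed. Bottlenecks come from flow control in communication networks (Jaffe, 1981; Bertsekas and Gallager, 1992, Section 6.5). In that language, CPA is the weighted max-min fair allocation with the claims as both weights and upper bounds, and our Proposition~\ref{bottleneck} is the standard criterion for max-min fairness. For one-issue problems we keep the idea of Acosta-Vega et al.\ (2022b) of cutting claims into equal pieces, and shorten the argument. Both ingredients are proved below. Our contribution is the passage from the axioms to the bottleneck condition, which replaces the case analysis, the lemma on $n-1$ claimants and the induction.

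We proceed as follows. Section~\ref{model} fixes the model. Section~\ref{prop} recalls CPA and describes it by bottlenecks. Section~\ref{properties} states the axioms and checks them for CPA. Section~\ref{char} proves the characterization, and Section~\ref{conc} contains some final comments.

\section{Allocation problems with crossed claims}\label{model}

A \emph{multi-issue allocation problem with crossed claims} is a tuple $P=(\mathcal{I},N,E,c,\alpha)$. Here $\mathcal{I}$ is a finite set of issues and $N$ is a finite set of claimants, both drawn from infinite supplies of labels. Issue $i$ has an available amount $e_i\geq 0$, and $E=(e_i)_{i\in\mathcal{I}}$. Claimant $j$ has a claim $c_j\geq 0$ on the set of issues $\alpha(j)\subset\mathcal{I}$. We write
$$
N_i=\{j\in N: i\in\alpha(j)\}, \qquad x(S)=\sum_{j\in S}x_j \quad (x\in\mathbb{R}^N,\ S\subset N).
$$
Every issue is required to be \emph{over-claimed}, that is, $c(N_i)>e_i$. The family of these problems is $\mathcal{MAC}$.

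An allocation $x\in\mathbb{R}^N$ is \emph{feasible} if $0\leq x_j\leq c_j$ for all $j\in N$ and $x(N_i)\leq e_i$ for all $i\in\mathcal{I}$. At $x$, claimant $j$ is \emph{unsatisfied} if $x_j<c_j$, and issue $i$ is \emph{exhausted} if $x(N_i)=e_i$. A \emph{rule} $R$ selects a feasible allocation $R(P)$ for each $P\in\mathcal{MAC}$.

An issue may cease to be over-claimed when some claimants leave. It then restricts nothing and, following Acosta-Vega et al.\ (2022b), we discard it. Accordingly, we allow $\alpha(j)$ and $\mathcal{I}$ to be empty. Remark~\ref{strict} shows that the characterization also holds without this convention.

\section{The constrained proportional awards rule and its bottlenecks}\label{prop}

\begin{definition}[Acosta-Vega et al., 2022b]\label{CPA}
The allocation $CPA(P)$ is built in steps, starting from zero awards. A claimant is \emph{active} if she is unsatisfied and none of her issues is exhausted. In step $s=1,2,\ldots$, each active claimant receives the fraction $\lambda^s$ of her outstanding claim, where $\lambda^s\leq 1$ is as large as the remaining amounts allow. The procedure stops when nobody is active.\footnote{We make explicit two points that the original procedure intends: $\lambda^s$ never exceeds $1$, and only what is actually awarded is deducted from the amounts and the claims.}
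\end{definition}

Each step exhausts a new issue or satisfies all active claimants, so the procedure is finite. An inactive claimant never becomes active again. Hence, at the end of step $s$, all those who took part in it hold the same fraction $\rho^s$ of their claims, and nobody holds a larger fraction. We put $\rho^0=0$. With a single issue, asked for by everybody, the outcome is the proportional allocation.

\begin{definition}
Let $x$ be feasible and let $j$ be unsatisfied at $x$. An issue $i\in\alpha(j)$ is a \emph{bottleneck} for $j$ if
$$
x(N_i)=e_i \qquad\text{and}\qquad x_k\leq \frac{x_j}{c_j}\,c_k \quad\text{for all } k\in N_i.
$$
\end{definition}

\begin{proposition}\label{bottleneck}
For each $P\in\mathcal{MAC}$, $CPA(P)$ is the only feasible allocation at which every unsatisfied claimant has a bottleneck.
\end{proposition}

\begin{proof}
Let $j$ be unsatisfied at $CPA(P)$, and let $s$ be the last step in which she is active, with $s=0$ if there is none. She receives $\rho^sc_j$, and some $i\in\alpha(j)$ is exhausted after step $s$. The members of $N_i$ get nothing later, so each $k\in N_i$ receives at most $\rho^sc_k$. Thus $i$ is a bottleneck for $j$.

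Suppose now that two different allocations $x$ and $y$ have the property. Among the claimants with $x_j\neq y_j$, choose one who minimizes $\min\{x_j,y_j\}/c_j$, and say that $x_j<y_j$. She has a bottleneck $i$ at $x$. Since $y(N_i)\leq e_i=x(N_i)$, some $k\in N_i$ has $y_k<x_k$. Then $y_k/c_k<x_k/c_k\leq x_j/c_j$, contrary to the choice of $j$.
\end{proof}

\section{Properties}\label{properties}

The following axioms are those of Acosta-Vega et al.\ (2022b). Each is imposed on a rule $R$ at every $P\in\mathcal{MAC}$.

\begin{axiom}[PEFF]
\emph{Pareto efficiency:} no feasible allocation $y\neq R(P)$ satisfies $y_j\geq R_j(P)$ for all $j\in N$.
\end{axiom}

Claimants $j$ and $k$ are \emph{homologous} if $\alpha(j)=\alpha(k)$, and \emph{equal} if in addition $c_j=c_k$.

\begin{axiom}[ETE]
\emph{Equal treatment of equals:} $R_j(P)=R_k(P)$ whenever $j$ and $k$ are equal.
\end{axiom}

For $i\in\mathcal{I}$, let $P_i$ be the one-issue problem in which the members of $N_i$, with their original claims, ask for the amount $e_i$.

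\begin{axiom}[GMA]
\emph{Guaranteed minimum award:} $R_j(P)\geq\min_{i\in\alpha(j)}R_j(P_i)$ whenever $\alpha(j)\neq\varnothing$.
\end{axiom}

Given $x=R(P)$ and a nonempty $S\subset N$, put
$$
S_i=S\cap N_i, \qquad e_i^S=e_i-x(N_i\setminus S).
$$
The \emph{reduced problem} $P^S$ has the claimants in $S$, with their original claims, and the amounts $e_i^S$. It retains the issues with $c(S_i)>e_i^S$. Note that $x(S_i)\leq e_i^S$, with equality exactly when $i$ is exhausted at $x$.

\begin{axiom}[CONS]
\emph{Consistency:} $R_j(P^S)=R_j(P)$ for all $S\subset N$ and $j\in S$.
\end{axiom}

A \emph{splitting} of $P$ replaces some of the claimants $j$ by pairwise disjoint groups $G_j$. The group $G_j$ consists of $j$ and new claimants, all of them ask for the issues in $\alpha(j)$, and their claims add up to $c_j$. We call the members of $G_j$ the \emph{pieces} of $j$.

\begin{axiom}[NMS]
\emph{Non-manipulability by splitting:} $\sum_{k\in G_j}R_k(P')=R_j(P)$ for every splitting $P'$ of $P$ and every claimant $j$ who is split.
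\end{axiom}

\begin{theorem}\label{CPAprop}
CPA satisfies PEFF, ETE, GMA, CONS, and NMS.
\end{theorem}

\begin{proof}
Let $x=CPA(P)$. We read each axiom off Proposition~\ref{bottleneck}.
\begin{itemize}
\item \emph{PEFF.} An unsatisfied claimant asks for an exhausted issue, so she can gain only if somebody else loses.

\item \emph{ETE.} If $j$ and $k$ are equal and $x_j<x_k$, then $j$ is unsatisfied. Her bottleneck is also an issue of $k$, which gives $x_k\leq x_j$, a contradiction.

\item \emph{GMA.} The bound is trivial if $x_j=c_j$. Otherwise, a bottleneck $i$ for $j$ gives $e_i=x(N_i)\leq (x_j/c_j)\,c(N_i)$, that is, $x_j\geq c_je_i/c(N_i)=CPA_j(P_i)$.

\item \emph{CONS.} The restriction $x|_S$ is feasible for $P^S$. If $j\in S$ is unsatisfied and $i$ is her bottleneck, then $e_i^S=x(S_i)<c(S_i)$. So $i$ is retained in $P^S$ and is still a bottleneck for $j$. Hence $x|_S=CPA(P^S)$.

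\item \emph{NMS.} In a splitting $P'$, give each piece of $j$ the fraction $x_j/c_j$ of its claim (nothing if $c_j=0$), and leave the other awards unchanged. The use of each issue and the fractions received on it are as before, so every unsatisfied claimant of $P'$ inherits a bottleneck. This allocation is therefore $CPA(P')$, and it gives $x_j$ to $G_j$. \qedhere
\end{itemize}
\end{proof}

\section{Characterization}\label{char}

We first determine the one-issue awards that appear in GMA.

\begin{lemma}\label{oneissue}
If $R$ satisfies PEFF, ETE, and NMS, then $R_j(P_i)=c_je_i/c(N_i)$ for all $P\in\mathcal{MAC}$, $i\in\mathcal{I}$ and $j\in N_i$.
\end{lemma}

\begin{proof}
Let $x=R(P_i)$, and let $q>0$ be smaller than every positive claim. Split each positive claim into pieces of size $q$ and at most one smaller piece. By ETE, all pieces of size $q$ receive the same fraction $t_q\in[0,1]$ of their claims. A piece of size $r<q$ receives an amount in $[0,r]$, which differs from $t_qr$ by less than $q$. So NMS gives
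$$
|x_j-t_qc_j|<q \quad\text{for all } j\in N_i.
$$
Letting $q\to 0$, we see that $x$ lies on the closed segment $\{t\,c|_{N_i}:0\leq t\leq 1\}$. Feasibility and PEFF force $t=e_i/c(N_i)$.
\end{proof}

\begin{theorem}[Acosta-Vega et al., 2022b]\label{char1}
A rule on $\mathcal{MAC}$ satisfies PEFF, ETE, GMA, CONS, and NMS if and only if it is CPA.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{CPAprop}. For the other, let $R$ satisfy the axioms and let $x=R(P)$. By Proposition~\ref{bottleneck}, it suffices to find a bottleneck for each unsatisfied claimant $j$. Put
$$
t=\frac{x_j}{c_j}<1, \qquad S=\{k\in N: c_k>0 \text{ and } x_k\geq tc_k\}.
$$
By CONS, $j$ receives $tc_j<c_j$ in $P^S$ as well, so by PEFF she has at least one issue there. Applied to $P^S$, GMA and Lemma~\ref{oneissue} give an issue $i\in\alpha(j)$ with $t\geq e_i^S/c(S_i)$. By the definition of $S$ and feasibility,
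\begin{equation}\label{squeeze}
e_i^S\ \leq\ t\,c(S_i)\ \leq\ x(S_i)\ \leq\ e_i^S .
\end{equation}
So equality holds throughout: $i$ is exhausted, and $x_k=tc_k$ for all $k\in S_i$. Since $x_k\leq tc_k$ for all $k\notin S$, issue $i$ is a bottleneck for $j$.
\end{proof}

This completes the proof of the characterization. The two observations that follow are not part of it; each shows that the hypotheses can be weakened.

\begin{remark}\label{strict}
Instead of discarding issues that are no longer over-claimed, one may impose CONS only when every issue asked for by a remaining claimant is still over-claimed. One may then also require $\alpha(j)\neq\varnothing$ in all problems. CPA satisfies this weaker axiom, and Theorem~\ref{char1} remains true.

To see this, take $x$, $j$, $t$ and $S$ as above, and let $D=\{i\in\mathcal{I}:0<c(S_i)\leq e_i^S\}$. If $D=\varnothing$, the proof needs no change. Otherwise, since $t<1$, we can choose $d_i>0$ for each $i\in D$ so that
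$$
t<\frac{e_i^S}{c(S_i)+d_i}<1 .
$$
Enlarge $P$ by a new issue with amount zero and, for each $i\in D$, by a new claimant with claim $d_i$ on $i$ and on the new issue. The new claimants receive nothing. Removing them gives back $P$, so by CONS the old claimants still receive $x$. Now keep only $S$ and the new claimants. All their issues are over-claimed, so CONS applies again. In this reduced problem, GMA and Lemma~\ref{oneissue} give an issue $i\in\alpha(j)$ whose amount is at most $t$ times the total claim on it. The choice of the $d_i$ excludes $i\in D$. Hence $e_i^S\leq t\,c(S_i)$, and we conclude with \eqref{squeeze} as before.
\end{remark}

In one-issue problems, non-manipulability is known to characterize the proportional rule without any separate assumption of symmetry (de Frutos, 1999; see also Ju et al., 2007). Symmetry is implied here too.

\begin{proposition}\label{redundant}
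NMS implies ETE. Hence CPA is the only rule on $\mathcal{MAC}$ satisfying PEFF, GMA, CONS, and NMS.
\end{proposition}

\begin{proof}
Let $j$ and $k$ be equal in $P$, and let $l$ and $m$ be unused labels. Obtain $Q$ from $P$ by renaming $j,k$ as $l,m$. Obtain $P'$ from $P$ by replacing $j,k$ with four homologous claimants $j,k,l,m$, each claiming $c_j/2$ on $\alpha(j)$. Then $P'$ is a splitting of both $P$ and $Q$, and in each case the groups can be taken to be either $\{j,l\},\{k,m\}$ or $\{j,m\},\{k,l\}$. With $y=R(P')$, NMS gives
\[
R_j(P)=y_j+y_l=R_l(Q)=y_k+y_l=R_k(P). \qedhere
\]
\end{proof}

Proposition 2 of Acosta-Vega et al.\ (2022b) asserts that the five axioms are independent, and uses a priority rule to separate ETE from the others. That example assumes that splitting preserves the priority order. It therefore meets only a restricted form of NMS, whereas the axiom as stated places no condition on the labels of the new claimants.

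\section{Conclusions}\label{conc}

The characterization of CPA rests on three short arguments. Equal pieces yield proportionality on a single issue. Consistency turns any unsatisfied claimant into one of the worst treated, and her guaranteed minimum then produces a bottleneck. Finally, bottlenecks determine the allocation.

In the proof of Theorem~\ref{char1}, ETE and NMS enter only through Lemma~\ref{oneissue}. Thus CPA is also the only rule that is proportional on one-issue problems and satisfies PEFF, GMA, and CONS. It would be interesting to know which other bankruptcy rules extend to crossed claims under these three axioms.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Acosta-Vega, R.K., Algaba, E., S\'anchez-Soriano, J. (2022a). Multi-issue bankruptcy problems with crossed claims. \emph{Annals of Operations Research} 318, 749--772.
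\item Acosta-Vega, R.K., Algaba, E., S\'anchez-Soriano, J. (2022b). On proportionality in multi-issue problems with crossed claims. arXiv:2202.09877.
\item Acosta-Vega, R.K., Algaba, E., S\'anchez-Soriano, J. (2023). Design of water quality policies based on proportionality in multi-issue problems with crossed claims. \emph{European Journal of Operational Research} 311, 777--788.
\item Aumann, R.J., Maschler, M. (1985). Game theoretic analysis of a bankruptcy problem from the Talmud. \emph{Journal of Economic Theory} 36, 195--213.
\item Bertsekas, D., Gallager, R. (1992). \emph{Data Networks}, 2nd edition. Prentice Hall.
\item Calleja, P., Borm, P., Hendrickx, R. (2005). Multi-issue allocation situations. \emph{European Journal of Operational Research} 164, 730--747.
\item Chun, Y. (1988). The proportional solution for rights problems. \emph{Mathematical Social Sciences} 15, 231--246.
\item de Frutos, M.A. (1999). Coalitional manipulations in a bankruptcy problem. \emph{Review of Economic Design} 4, 255--272.
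\item Jaffe, J.M. (1981). Bottleneck flow control. \emph{IEEE Transactions on Communications} 29, 954--962.
\item Ju, B.-G., Miyagawa, E., Sakai, T. (2007). Non-manipulable division rules in claim problems and generalizations. \emph{Journal of Economic Theory} 132, 1--26.
\item Moreno-Ternero, J.D. (2009). The proportional rule for multi-issue bankruptcy problems. M\'alaga Economic Theory Research Center, Working Paper 2009-6.
\item O'Neill, B. (1982). A problem of rights arbitration from the Talmud. \emph{Mathematical Social Sciences} 2, 345--371.
\item Thomson, W. (2019). \emph{How to Divide When There Isn't Enough}. Cambridge University Press.
\end{list}

\end{document}
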